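# How Large Must Hamming Trees Be? Tight Bounds for Multi-Class Boosting under Pairwise Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kégl factorized the base classifiers of AdaBoost.MH in order to grow multi-class trees. The known convergence results for the factorized algorithm use a hypothesis under which one cut per round already suffices, so they do not explain what the trees are for. We assume only that each pair of the $K$ classes can be weakly learned with edge $\delta$. We show that AdaBoost.MH converges with Hamming trees of size $O(\ln K/\sqrt\delta)$ when $\delta\ge K^{-2}$, and of size $O(K\ln K\ln(1/\delta))$ otherwise. Our main result is that, unless $\delta=K^{-2+o(1)}$, these sizes are optimal among **all** additive tree ensembles, even those that only need to give the correct class the highest score. In the same range we determine the total size of the ensemble up to a constant in the exponent. Consequently, tree ensembles can be exponentially larger than all-pairs boosted stumps.

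## 1 Introduction

AdaBoost [6] combines weak binary classifiers into an accurate one, and AdaBoost.MH [17] extends it to $K$ classes. Kégl [8] writes a base classifier of AdaBoost.MH as a vote vector times a single binary cut. Such cuts can serve as the nodes of a tree, and the resulting *Hamming trees* perform very well in his experiments.

The open problem in [7] sets the trees aside and asks whether one cut per round gives convergence. Zou, Zhou, Xu and Liu [23] prove that it does, and Zou and Xu [22] remove their extra factor of $K$. Both assume a weak learner that succeeds on pseudo-labels which change with the weights. Under this assumption trees are unnecessary.

We study the weaker assumption that any two classes can be told apart slightly better than by chance. This suffices for the all-pairs reduction [1], but not for AdaBoost.MH with single cuts. Our **contributions** are as follows.

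1. We prove a convergence result for AdaBoost.MH with Hamming trees under the pairwise assumption (Theorem 3.1).
2. We prove matching lower bounds on depth and total size, outside a window around $\delta=K^{-2}$ (Theorem 3.2). They hold for every sum of trees decoded by its largest coordinate, whatever loss or algorithm produced it.
3. We deduce an exponential separation between tree ensembles and all-pairs boosting (Corollary 3.3).

The upper bound adapts known polynomial constructions for intersections of halfspaces [2, 3, 9]. The lower bound is the main work. It does not follow from lower bounds for such intersections [18], since an intersection of halfspaces is already a decision region of a *linear* argmax rule. Appendix B discusses related work further.

## 2 Preliminaries

### 2.1 AdaBoost.MH

There are $n$ examples $\mathbf x_i$ with classes $\ell_i\in[K]$, where $K\ge3$ and every class occurs. Put $y_{i,l}=1$ if $l=\ell_i$ and $y_{i,l}=-1$ otherwise. AdaBoost.MH maintains a distribution $\mathbf W=[w_{i,l}]$ on $[n]\times[K]$. The edge of $\mathbf h:\mathcal X\to\{\pm1\}^K$ is $\sum_{i,l}w_{i,l}y_{i,l}\mathbf h(\mathbf x_i)_l$. With the initial weights of [23], if every round has edge at least $\gamma$, the Hamming loss is zero after

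$$T^*=\left\lceil 2\gamma^{-2}\ln(2n(K-1))\right\rceil+1\tag{1}$$

rounds [23, Section 2.2].

### 2.2 Hamming Trees and Tree Ensembles

Let $\mathcal H$ be a class of binary classifiers that contains the constants and is closed under negation. Each inner node $j$ of a Hamming tree holds a cut $\varphi_j\in\mathcal H$ and a vote vector $\mathbf v_j\in\{\pm1\}^K$. A leaf attached to $j$ outputs $\varphi_j(\mathbf x)\mathbf v_j$.

A *tree ensemble* $\mathbf f$ is any sum of decision trees with cuts in $\mathcal H$ and arbitrary vectors of $\mathbb R^K$ at the leaves. It *fits* the data if $\mathbf f(\mathbf x_i)_{\ell_i}>\mathbf f(\mathbf x_i)_l$ for all $i$ and all $l\ne\ell_i$. Zero Hamming loss implies fitting. The definition also covers gradient-boosted trees and random forests.

### 2.3 The Pairwise Condition

**Definition 2.1** (pairwise $\delta$-weak learning condition). For all classes $a\neq b$ and every distribution $\mathbf w$ on the examples of these two classes, some $\varphi\in\mathcal H$ satisfies $\sum_iw_iy_{i,a}\varphi(\mathbf x_i)\ge\delta$.

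If single cuts have edge $\delta$ for every $\mathbf W$, this condition holds: concentrate $\mathbf W$ on column $a$ and the rows of classes $a,b$. We ask:

> *Under the pairwise condition, how large must the trees be, and how many nodes are needed in total?*

The answer involves two quantities.

| | $\Lambda$ (size of one tree) | $\Xi$ (logarithm of total size) |
|---|---|---|
| $\delta\ge K^{-2}$ | $\ln K/\sqrt\delta$ | $\ln K/\sqrt\delta$ |
| $\delta< K^{-2}$ | $K\ln K\,\ln(1/\delta)$ | $K\ln K\,\ln^2(1/\delta)$ |

### 2.4 Tools

We write $T_D$ for the Chebyshev polynomial of degree $D$ and use three classical facts.

* **Markov's inequality.** If $\deg q\le D$, $D\geq1$, and $I$ is an interval, then $\max_I|q'|\le2D^2\max_I|q|/|I|$. Consequently
$$\max_I|q|\le\frac{8D^2}{|I|}\int_I|q|.\tag{2}$$
* **Two-constants theorem** [14]. For a segment $I$ inside a disc centered at $0$ there is $\theta\in(0,1]$ with the following property. If $f$ is holomorphic, $|f|\le1$ on the disc, and $|f|\le\eta$ on $I$, then $|f(0)|\le\eta^\theta$.
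* **Fejér–Riesz inequality** [5], in half-plane form. If $F$ is rational, has no pole in the closed upper half-plane, and is $O(|u|^{-2})$ at infinity, then $\int_0^\infty|F(iv)|\,dv\le\frac12\int_{\mathbb R}|F|$.

The next lemma is a standard Bernstein–Walsh estimate [20].

**Lemma 2.2.** *Let $F$ be a polynomial of total degree at most $D$, and let $\prod_eI_e$ be a real box. If a complex point $\zeta$ has $\operatorname{dist}(\zeta_e,I_e)\le\eta|I_e|$ for all $e$, then*
$$|F(\zeta)|\le\min\{e^{2\sqrt\eta},\,2+4\eta\}^D\max_{\prod I_e}|F|.$$

*Proof.* Normalize each $I_e$ to $[-1,1]$, and define $R\ge1$ by $R+1/R=2+4\eta$. The distances from $\zeta_e$ to $\pm1$ sum to at most $R+1/R$, so $\zeta_e=(a_eR+\bar a_e/R)/2$ with $|a_e|\le1$. The polynomial $w^DF((aw+\bar a/w)/2)$ has degree at most $2D$ and is bounded by $\max|F|$ on $|w|=1$. Evaluating at $w=R$ gives $|F(\zeta)|\le R^D\max|F|$. Finally, $R\le2+4\eta$ and $\ln R\le2\sqrt\eta$. □

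## 3 Our Solution

**Theorem 3.1** (Upper bound). *Suppose the pairwise $\delta$-weak learning condition holds with $\delta\le1/2$. For every $\mathbf W$, Algorithm 1 in Appendix A returns a Hamming tree with $O(\Lambda)$ inner nodes and edge at least $e^{-O(\Xi)}$. Hence AdaBoost.MH reaches zero Hamming loss in $e^{O(\Xi)}\ln n$ rounds.*

**Theorem 3.2** (Lower bound). *For every $K\ge3$ and $\delta\le1/300$ there is a training set in $\{\pm1\}^d$, with $d=\operatorname{poly}(K/\delta)$, on which decision stumps satisfy the pairwise $\delta$-weak learning condition and the following holds.*

*If $0<\varepsilon\le1$ and $\delta\notin(K^{-2-\varepsilon},K^{-2+\varepsilon})$, every tree ensemble that fits the set contains a tree of depth at least $c_\varepsilon\Lambda$ and has at least $e^{c_\varepsilon\Xi}$ leaves in total. Here $c_\varepsilon>0$ depends only on $\varepsilon$.*

*Without this restriction on $\delta$, the bounds hold with $c\Lambda/\ln^3K$ and $c\,\Xi/\ln^4K$ in their place, for an absolute $c>0$.*

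**Corollary 3.3.** *On these training sets, all-pairs AdaBoost has zero training error with $\operatorname{poly}(K/\delta)$ stumps. Every fitting tree ensemble has $K^{\Omega(\sqrt K)}$ leaves when $\delta=1/K$, and $(1/\delta)^{\Omega(\ln(1/\delta))}$ leaves when $K=3$.*

*Proof.* Each pair needs $O(\delta^{-2}\ln n)$ stumps, and $\ln n\le d$. The correct class is then the only one that wins all its comparisons. The rest is Theorem 3.2. □

We prove the upper bound first. For the lower bound, we turn an ensemble into polynomials that select a winner from pairwise scores (Section 3.2). We then show that such polynomials have high degree if they must grow quickly on every small group of classes (Section 3.3). Sections 3.4 and 3.5 establish this growth.

### 3.1 The Upper Bound

Write $\|\Phi\|_{\rm c}$ for the sum of the absolute values of the coefficients of $\Phi$. The following constructions are versions of those in [2, 9, 13].

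**Lemma 3.4.** *For $\delta\le1/2$ there is a polynomial $\Phi$ on $[-1,1]^{K-1}$ with $\Phi\ge1$ on $[0,1]^{K-1}$ and $\Phi\le-1$ whenever some coordinate is at most $-\delta$. It can be chosen to satisfy either of the following:*

(i) *$\deg\Phi$ and $\ln\|\Phi\|_{\rm c}$ are $O(\ln K/\sqrt\delta)$;*

(ii) *$\deg\Phi=O(K\ln K\ln(1/\delta))$ and $\ln\|\Phi\|_{\rm c}=O(K\ln K\ln^2(1/\delta))$.*

*Proof.* Let $m=\lceil\log_2(K+1)\rceil$. Suppose $p\ge0$ and $q\ge1$ are polynomials with $p/q\le1$ on $[0,1]$ and $p/q\ge2^m$ on $[-1,-\delta]$. Then
$$\Phi(t)=\prod_jq(t_j)\cdot\Big(K-\sum_j\frac{p(t_j)}{q(t_j)}\Big)$$
has the required values.

For (i), take $q=1$ and $p(t)=T_r(1-2t)^2$ with $r=\lceil m/\sqrt\delta\rceil$. Here $T_r(1+2\delta)\ge\frac12(1+2\sqrt\delta)^r\ge3^m/2$ and $\|p\|_{\rm c}\le36^r$.

For (ii), let $J=\lceil\log_2(1/\delta)\rceil$ and $s_i=2^i\delta$, and take
$$q(t)=\prod_{i=0}^{J-1}\Big[\tfrac43\big(1+t/s_i+t^2/s_i^2\big)\Big]^m,\qquad p(t)=q(-t).$$
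For $t\ge0$, every bracket is at least as large at $t$ as at $-t$. For $t\in[s_i,2s_i]$, the $i$-th bracket is at least twice as large. Also $\deg q=2mJ$ and $\|q\|_{\rm c}\le(4/\delta^2)^{mJ}$. □

*Proof of Theorem 3.1.* By [16], $O(\delta^{-2}\ln n)$ rounds of binary AdaBoost give a convex combination $f_{ab}=-f_{ba}$ of members of $\mathcal H$ that is at least $\delta/4$ on class $a$ and at most $-\delta/4$ on class $b$.

Take $\Phi$ from Lemma 3.4 with margin $\delta/4$, using (i) if $\delta\ge K^{-2}$ and (ii) otherwise. Let $D=\deg\Phi$. For a column $l$ of weight at least $1/K$,
$$\sum_iw_{i,l}\,y_{i,l}\,\Phi\big((f_{lb}(\mathbf x_i))_{b\ne l}\big)\ge1/K.$$
Call $|\sum_iw_{i,l}y_{i,l}F(\mathbf x_i)|$ the *correlation* of $F$. Some monomial of $\Phi$ has correlation at least $1/(K\|\Phi\|_{\rm c})$.

Replace its factors one at a time by members of $\mathcal H$. By convexity, this can be done without lowering the correlation. Next replace each factor $\varphi$ by the better of $\mathbb I\{\varphi=1\}$ and $\mathbb I\{\varphi=-1\}$, losing at most a factor $2$ each time. We obtain a conjunction of at most $D$ tests.

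Arrange these tests along a path and end it with a constant cut. Each node now has at most one nonempty leaf, so the leaf outputs can be chosen freely. Give each leaf the coordinatewise weighted majority vote. Every leaf and column then contributes nonnegatively to the edge, which is at least $2^{-D}/(K\|\Phi\|_{\rm c})$. Apply (1). □

**Remark 1.** For fixed $\delta$, size $O(\ln K)$ is also reached top-down, with one weak learner call per node. In column $l$, let $p$ be the weight of class $l$ and $q_a$ that of class $a\ne l$. If $\sum_aq_a\le p/2$, the empty conjunction has correlation at least $1/(3K)$. Otherwise the heaviest $a$ has $q_a\ge\max\{p/(2K),1/(3K^2)\}$.

While $q_a<2p$ in the current node, call the weak learner on classes $l$ and $a$, each rescaled to weight $1/2$, and descend to the child $\varphi=-1$. This multiplies $q_a$ by some $u\ge\delta$, and $p$ by at most $u-\delta\le(1-\delta)u$. After at most $N=\lceil\ln(4K)/\delta\rceil$ cuts, the correlation is at least $\delta^N/(6K^2)$.

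### 3.2 From Trees to Polynomials

Let $z$ be an antisymmetric $\kappa\times\kappa$ matrix, with the entries $z_{ab}$, $a<b$, as variables. Write $|z|=\max|z_{ab}|$. For real $z$, class $a$ *beats* $b$ if $z_{ab}\ge\delta$, and *wins* if it beats every other class.

**Definition 3.5.** A *$(\kappa,\delta,\rho)$-rule* is a tuple $P=(P_1,\dots,P_\kappa)$ of real polynomials such that
$$Q_{ab}(z):=P_a(z)-P_b(z)>0$$
whenever $|z|\le\rho$, $a$ wins, and $b\ne a$. Let $D^*(K,\delta)$ be the least degree of a $(K,\delta,1)$-rule.

The rule $P_a=-\sum_{b\neq a}(1-z_{ab})^{\lceil\ln K/\delta\rceil}$ shows that $1\le D^*\le K/\delta$.

Rules can be *restricted*. Fix all entries not inside a set $B$ of classes so that each member of $B$ beats each non-member. Then $(P_a)_{a\in B}$ is a rule in the remaining entries.

**Lemma 3.6.** *For $\delta\le1/12$ there is a training set in $\{\pm1\}^d$, $d=\operatorname{poly}(K/\delta)$, on which stumps satisfy the pairwise $\delta$-weak learning condition and the following holds. For every $p\in[6\delta,1/2]$, with $D=D^*(K,3\delta/p)$, every fitting ensemble has a tree of depth at least $D$ and has more than $\frac12\big(\frac{1+p}{2p}\big)^D$ leaves.*

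*Proof.* Give each pair $a<b$ a block of $J=\lceil2K^4/\delta^6\rceil$ bits, and let $z_{ab}$ be its mean. The training set consists of all points that have a winner, labeled by that winner. Under any distribution on classes $a,b$, the bits of block $ab$ have average edge at least $\delta$.

Leave each bit free with probability $p$, and otherwise fix it to a random sign. By Chebyshev's inequality, with probability greater than $1/2$ every block has at least $3pJ/4$ free bits and has fixed bits summing to at most $\delta J/2$ in absolute value. In that event, a mean of at least $2\delta/p$ on the free bits gives a block mean of at least $\delta$, and likewise for negative means.

A leaf is a conjunction of literals. Let $X$ count its free literals, and put $\theta=(1+p)/(2p)$. Since $(1-p)/2+p\theta=1$,
$$\mathbb E\big[\theta^X\,\mathbb I\{\text{no literal is falsified}\}\big]\le1.$$
So the leaf survives with $X\ge D$ with probability at most $\theta^{-D}$.

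If either conclusion fails, some restriction in the above event makes the ensemble a polynomial of degree less than $D$. Average it over permutations of the free bits in each block [11]. This gives polynomials $P_a$ of degree less than $D$ in the free means. They satisfy the rule inequalities with margin $2\delta/p$ on a product grid of spacing $h<\delta/(4D^4)$.

It remains to pass from the grid to the cube (compare [21]). Let $\deg q\le D$, and suppose $q>0$ at the grid points of an interval $I\subseteq[-1,1]$ of length $2\delta$. Normalize $\max_I|q|=1$. Markov's inequality gives $|q'|\le D^2/\delta$, so $q>-1/(4D^2)$ on $I$. Thus $q$ attains $1$, and its positive part has integral at least $\delta/(2D^2)$. Hence $\int_Iq>0$.

Apply this one coordinate at a time. With $U$ uniform on the cube, the polynomials $\mathbb E\,P_a((1-\delta)z+\delta U)$ form a $(K,3\delta/p,1)$-rule, because $3\delta/p-2\delta\ge2\delta/p$. Its degree is less than $D$, a contradiction. □

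### 3.3 From Growth to Degree

Let $\|P\|_r$ be the maximum of $|Q_{ab}(z)|$ over all $a,b$ and all **complex** $z$ with $|z|\le r$. For $R\ge2$, let $g(\kappa,R)$ be the largest number such that every $(\kappa,\delta,R\delta)$-rule, of any degree, satisfies
$$|Q_{ab}(z)|\le e^{-g(\kappa,R)}\|P\|_{R\delta}\qquad\text{for all }a,b\text{ and all real }z\text{ with }|z|\le2\delta.$$
By scaling, $g$ does not depend on $\delta$.

**Lemma 3.7.** *For $2\le\kappa\le K$ and $2\le R\le1/\delta$,*
$$D^*(K,\delta)\ge\frac{g(\kappa,R)-1}{7\sqrt{R\delta}+2(\kappa/K)\ln(7/\delta)}.$$

*Proof.* Take a $(K,\delta,1)$-rule of degree $D$, and put $\rho=R\delta$. Rescale and relabel so that all $|Q_{ab}|\le1$ on the real cube, with equality attained by $Q_{12}$. Lemma 2.2 gives a point $z^0$ with $z^0_{ab}\in[\delta,2\delta]$ for all $a<b$ and $|Q_{12}(z^0)|\ge(\delta/7)^D$.

We maintain an index $j$ and a real point $z$ with a winner $a\le j$. The point agrees with $z^0$ on all entries that involve a class larger than $j$. Its *value* is $|Q_{a,j+1}(z)|$. Initially $j=1$ and $z=z^0$. One step uses $B=\{a,j+1,\dots,j+\kappa-1\}$.

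1. Move the entries from $B\setminus\{a\}$ to $[j]\setminus\{a\}$ into $[\delta,1]$. By Lemma 2.2 this can be done while losing at most a factor $e^{2D\sqrt{3\rho}}$.
2. Now restriction to $B$ gives a rule, and the entries inside $B$ have modulus at most $2\delta$. So at some complex inside entries of modulus at most $\rho$, the difference between two scores in $B$ is at least $e^{g(\kappa,R)}$ times the value. For one of these two classes, say $a'$, the quantity $|Q_{a',j+\kappa}|$ is at least half as large.
3. Move the inside entries into $[\delta,1]$, oriented so that $a'$ wins. This loses at most another factor $e^{2D\sqrt{3\rho}}$.

Then replace $j$ by $j+\kappa-1$. We can take $\lfloor(K-1)/(\kappa-1)\rfloor\ge K/(2\kappa)$ steps, if in the last one we keep the original pair in item 2. The final value is at most $1$. Therefore
$$g(\kappa,R)-1-7D\sqrt\rho\le2(\kappa/K)D\ln(7/\delta).\qquad\square$$

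### 3.4 Growth over a Constant Range

**Theorem 3.8.** *There are absolute constants $c,C>0$ such that $g(\kappa,50)\ge c\ln\kappa-C$.*

*Proof.* We first show that a polynomial $f$ bounded by $1$ on the polydisc $\{|\zeta_i|\le2\}$ satisfies
$$\sum_i|f(\mathbf e_i)-f(0)|\le1.\tag{3}$$
Let $a_{i,r}$ be the coefficient of $(\zeta_i/2)^r$. Average $f$ over independent multiplications of its variables by $r$-th roots of unity. The result is a polynomial in the variables $(\zeta_i/2)^r$, bounded by $1$ on the unit polydisc, with linear coefficients $a_{i,r}$. Cauchy's estimate along a line with suitable phases gives $\sum_i|a_{i,r}|\le1$. Multiplying by $2^{-r}$ and summing proves (3).

Now take $\delta=1$ and $\|P\|_{50}=1$. Subtract the mean score, so that $\sum_aP_a=0$ and $|P_a|\le1$. Let $E_{ab}$ be the antisymmetric matrix with $1$ at $(a,b)$ and $-1$ at $(b,a)$, and let $V_a=\sum_{b\ne a}E_{ab}$. Fix a real $z$ with $|z|\le6$ and define
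$$\phi(x)=\frac1\kappa\sum_aP_a(z+xV_a),\qquad\text{so that }\phi(0)=0.$$

For $x,x'\in[7,8]$ and $a\ne b$, class $a$ wins at $z^{ab}=z+xV_a+x'V_b+8E_{ab}$. Hence $P_a(z^{ab})>P_b(z^{ab})$. Apply (3) at $z+xV_a$ with the directions $x'V_b+8E_{ab}$, and at $z+x'V_b$ with the directions $xV_a+8E_{ab}$. All matrices involved have entries of modulus at most $46$. We get
$$\sum_{b\ne a}|P_a(z^{ab})-P_a(z+xV_a)|\le1,\qquad\sum_{a\ne b}|P_b(z^{ab})-P_b(z+x'V_b)|\le1.$$
Averaging over ordered pairs gives $\phi(x)\ge\phi(x')-2/(\kappa-1)$.

Thus $\phi-\phi(7)$ has modulus at most $2/(\kappa-1)$ on $[7,8]$, and at most $2$ on the disc of radius $40$. The two-constants theorem gives $|\phi(7)|\le2(\kappa-1)^{-\theta}$. Since $b$ wins at $z+7V_b$, another use of (3) yields
$$P_a(z)\le\frac1\kappa+\frac1\kappa\sum_bP_a(z+7V_b)\le\frac1\kappa+\phi(7)\le3(\kappa-1)^{-\theta}.$$

Finally, let $|z|\le2$. For $x\in[3,4]$, class $a$ wins at $z+xV_a$, so $0\le P_a(z+xV_a)\le3(\kappa-1)^{-\theta}$. The two-constants theorem now bounds $|P_a(z)|$ by $O(\kappa^{-c})$. □

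### 3.5 Growth over a Large Range

**Theorem 3.9.** *There are absolute constants $c_0,\kappa_0>0$ such that $g(\kappa,e^L)\ge c_0\,\kappa\ln\kappa\cdot L^2$ whenever $\kappa\ge\kappa_0$ and $L\ge1000\ln\kappa$.*

The proof needs two lemmas. The first treats three classes. Used repeatedly, it forces classes with small entries to have almost identical scores. One score difference must then recognize an intersection of halfspaces, and the second lemma shows that such a polynomial grows quickly.

**Lemma 3.10.** *If $\ell=\ln(R/2)\ge20$, then $g(3,R)\ge\ell^2/100$.*

*Proof.* Scale so that $R\delta=1$ and $\|P\|_1=1$. Then $2\delta=e^{-\ell}$. For $\alpha\in\mathbb N^3$, let $c_\alpha\le1$ be the largest absolute coefficient of $z^\alpha$ in the three differences. Put $J=\lfloor\ell/20\rfloor$, and define
$$\psi(0)=0,\qquad\psi(i+1)-\psi(i)=-\ell+5+10\min\{i,J\}.$$
Let $\alpha^*$ maximize $c_\alpha\exp\sum_e\psi(\alpha_e)$, and call the maximum $M$.

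Suppose all $\alpha_e^*\le J$, and set $r_e=\exp(-\ell+10\alpha^*_e)\in[\delta,1]$. Maximality gives
$$c_\alpha r^\alpha\le c_{\alpha^*}r^{\alpha^*}e^{-5\|\alpha-\alpha^*\|_1},\qquad\sum_{\alpha\ne\alpha^*}e^{-5\|\alpha-\alpha^*\|_1}<\tfrac12.$$
Since $Q_{12}+Q_{23}+Q_{31}=0$, two differences have a coefficient at $\alpha^*$ of modulus at least $c_{\alpha^*}/2$. Say they are $Q_{12}$ and $Q_{13}$. At the eight points $(\pm r_e)_e$, each has the sign of its $\alpha^*$-term.

When $z_{13},z_{23}>0$, the sign of $Q_{12}$ changes with $z_{12}$, so $\alpha^*_{12}$ is odd. When $z_{13},z_{23}<0$, we have $Q_{13}<0$ for both signs of $z_{12}$, so $\alpha^*_{12}$ is even. This is a contradiction.

Hence some $\alpha^*_e>J$, and $M\le\exp(-\frac\ell{20}(\frac\ell2-5))$. Since $\psi(i)\ge(5-\ell)i$,
$$\|P\|_{2\delta}\le M\sum_\alpha e^{-5\|\alpha\|_1}\le2M\le e^{-\ell^2/100}.\qquad\square$$

**Lemma 3.11.** *There are absolute constants $c_1,k_0>0$ with the following property. Let $k_0\le k\le D\le\Delta^{-1/20}$ and $\xi\ge0$. Let $G$ be a polynomial of degree at most $D$ with $0\le G\le1$ on $[0,1]^k$. Suppose $G(t)\le\xi$ at every $t\in[-1,1]^k$ having a coordinate that lies at least $\Delta$ below both $0$ and all other coordinates. Then*
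$$G(0)\le\exp\big(-c_1k\ln k\,\ln^2(1/\Delta)\big)+\Delta^{-k}\xi.$$

*Proof.* **A weighted inequality.** Put $\ell=\ln(1/\Delta)$ and $r_j=4^j\sqrt\Delta$. For an integer $m\ge2$, let
$$w(t)=\prod_{0\le j\le\ell}(1+|t|/r_j)^{-m}.$$
We claim that there is an absolute $B\ge e$ such that every $q$ of degree at most $D$ satisfies
$$\int_{-D^{-2}}^0|q|w\le B^m\int_0^1|q|w,\qquad\int_0^{D^{-4}}|q|w\le B^m\int_{-D^{-2}}^0|q|w.\tag{4}$$
Apply the Fejér–Riesz inequality to
$$F(u)=q\Big(\frac{u^2}{1+u^2}\Big)\Big(\frac{u-i}{u+i}\Big)^D\frac u{(1-iu)^4}\prod_j\Big(1-\frac{iu}{\sqrt{r_j}}\Big)^{-2m}.$$
For real $u$, the substitution $t=u^2/(1+u^2)\le u^2$ gives $\int_{\mathbb R}|F|\le\int_0^1|q|w$.

For $u=iv$ with $0\le v\le1/D$, the variable $t=-v^2/(1-v^2)$ covers $[-D^{-2},0]$, with $|t|\ge v^2$ and $|dt|\le4v\,dv$. The second factor of $F$ has modulus at least $1/9$. Also $(1+y)^2\le(1+y^2)e^{2\min\{y,1/y\}}$, and these minima sum to at most $4$ over $y=v/\sqrt{r_j}$. So the last product is at least $e^{-8m}w(t)$.

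This proves the first inequality in (4), for any value of $r_0>0$. The second follows by rescaling and reflection.

**Two measures.** Take $m=\lfloor\ln(k/8)/(2\ln B)\rfloor$. Let $\nu$ have density $w/r_0$ on $[0,1]$, and let $\mu$ have density $B^{-m}w/r_0$ on $[-D^{-2},0]$. Both have mass at most $1$. By (4), $\int q\,d(\nu+\mu)\ge0$ whenever $q\ge0$ on $[0,1]$ and $\deg q\le D$. Applying this to one coordinate at a time gives
$$\int G\,d(\nu+\mu)^{\otimes k}\ge0.\tag{5}$$
Put $Z=\int G\,d\nu^{\otimes k}$. On an interval of length $r_0$, the weight $w$ varies by a factor of at most $e^{4m/3}\le k$. So (2) gives
$$G(0)\le(8D^2k)^kZ\le\Delta^{-k/4}Z.\tag{6}$$

**The negative orthants.** For $\emptyset\ne U\subseteq[k]$, let $\lambda_U$ be the product of $\mu$ on the coordinates in $U$ and $\nu$ on the others. On its support, $G\le\xi$ outside at most $k^2$ slabs of the form $|t_a|<\Delta$ or $|t_a-t_b|<\Delta$, with $a\in U$.

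Apply (2) in the variable $t_a$ on an interval of length $r_0$. Each slab carries at most a fraction $16D^2k\sqrt\Delta\le1/(4k^2)$ of $\int|G|\,d\lambda_U$. Hence
$$\int G\,d\lambda_U\le-\tfrac12\int|G|\,d\lambda_U+2\xi.$$
Expanding (5), we obtain
$$\tfrac12\sum_a\int|G|\,d\lambda_{\{a\}}\le Z+2^{k+1}\xi.\tag{7}$$

**Conclusion.** Call a coordinate *high* if it exceeds $D^{-4}$. For such $t$ and $j\le\ell/10$ we have $t/r_j\ge e^{0.15\ell}$. So the high values have $\nu$-mass at most $e^{-m\ell^2/100}$. The points with at least $k/8$ high coordinates therefore contribute at most $\eta=2^ke^{-mk\ell^2/800}$ to $Z$.

If $Z\le8\eta$, then (6) gives the first term of the claimed bound. Otherwise, under the probability measure $G\nu^{\otimes k}/Z$, the expected number of high coordinates is at most $k/4$. The second inequality in (4) gives
$$\sum_a\int|G|\,d\lambda_{\{a\}}\ge\tfrac34kB^{-2m}Z\ge6Z.$$
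Now (7) implies $Z\le2^k\xi$, and (6) gives the second term. □

*Proof of Theorem 3.9.* We take $c_0\le10^{-6}$ sufficiently small, and then $\kappa_0$ sufficiently large. Put
$$S=e^{L/100},\quad\delta=S^{-100},\quad H=c_0\kappa\ln\kappa\cdot L^2,\quad D=\lceil\kappa^2L^3\rceil,\quad\beta=\lfloor L^2/30000\rfloor.$$
Then $1+D^2\le S$. Suppose that a $(\kappa,\delta,1)$-rule has $\|P\|_1=1$, and that some difference has modulus at least $e^{-H}$ at a real point with $|z|\le2\delta$. We derive a contradiction. Relabel so that this difference is $Q_{1,j_0+1}$, where $j_0=\lceil\kappa/2\rceil$.

**Step 1: bounding the degree.** Subtract $P_1$ from every score, and delete all terms of degree greater than $D$. On $|z|\le1/2$, the deletion changes each score by at most $2^{-D}$. Then add $2^{-D}\Phi((z_{ab})_{b\ne a})$ to $P_a$, with $\Phi$ from Lemma 3.4(ii).

The result is a $(\kappa,\delta,1/2)$-rule of degree at most $D$. Its differences have changed by at most $e^{-H}/2$ on $|z|\le1/2$, so they are bounded by $2$ there. We use this rule from now on. By Lemma 2.2 there is $z^0$ with $z^0_{ab}\in[\delta,S\delta]$ for all $a<b$ and $|Q_{1,j_0+1}(z^0)|\ge e^{-2H}$.

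**Step 2: configurations.** For $j_0\le j<\kappa$, a *$j$-configuration* consists of scales $s_1,\dots,s_j\in[1,S^2]$, a graph $\Gamma$ on $[j]$, and a real matrix $z$ such that:

* $z$ agrees with $z^0$ on entries involving a class larger than $j$;
* for $a,b\le j$, $|z_{ab}|$ is at most its *cap*, which is $S^{-10}s_as_b$ if $ab\in\Gamma$ and $S^{-50}s_as_b$ otherwise.

All entries are then smaller than $1/2$ in modulus. The *weight* of the configuration is
$$\omega=e^{-\beta|\Gamma|}\prod_as_a^{-\beta},$$
where $|\Gamma|$ counts edges. Let $M_j$ be the maximum of $\omega\,|Q_{a,j+1}(z)|$ over $j$-configurations with a winner $a\le j$. Then
$$M_j\le2,\qquad M_{j_0}\ge e^{-2H}.\tag{8}$$

**Step 3: promotion.** Suppose $s_u\le S$. For $x\in[2,D^2]$, add $x$ times its cap to each entry $z_{ub}$ with $b\le j$, $b\ne u$, and multiply $s_u$ by $1+x$. This gives a configuration won by $u$. We call the operation *promoting* $u$.

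For any polynomial $F$ of degree at most $D$, we can choose $x$ so that $\omega|F|$ falls by a factor of at most $e^{4\beta}$. To see this, write $F$ along this line as $q(x)$, and suppose $|q(x)|\le(1+x)^\beta$ on $[2,D^2]$. The polynomial
$$p(x)=\frac{1-T_D(1-2x/D^2)}{2x}$$
has $p(0)=1$ and $0\le p(x)\le1/x$ on that interval. Thus $qp^\beta$ has degree at most $D(\beta+1)$ and modulus at most $(3/2)^\beta$ there. Lemma 2.2 gives $|q(0)|\le(3/2)^\beta e^{3(\beta+1)}\le e^{4\beta}$.

**Step 4: isolated classes have almost equal scores.** Consider a $j$-configuration of weight $\omega\ge e^{-3H}$. Suppose its winner $a$ and another class $u\le j$ are isolated in $\Gamma$, and $s_u=1$. We claim that
$$\omega\,|Q_{au}(z)|\le\xi M_j,\qquad\xi:=\exp(-\kappa^{3/4}L^2/2000).\tag{9}$$

At most $3H/(\beta\ln S)\le\kappa/8$ scales exceed $S$, and $|\Gamma|\le3H/\beta\le\kappa\ln\kappa$. By Turán's theorem, $\Gamma$ has an independent set $I$ of size $2\lceil\kappa^{3/4}\rceil$ that avoids $a,u$ and has all its scales at most $S$.

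We perform $\lceil\kappa^{3/4}\rceil$ rounds. Each starts with a winner $a$ and a partner $u$ with $s_u\le S$, such that $a$, $u$ and the unused members of $I$ are pairwise non-adjacent. We track $\omega|Q_{au}|$.

1. Take an unused $v\in I$. Promote $u$ and then $v$, losing at most $e^{8\beta}$. Each of $a,u,v$ now beats every class outside this triple. The three inside entries have modulus at most $S^{-46}$.
2. Restrict to the triple, and apply Lemma 3.10 with margin $S^{-46}$ and range $S^{-11}$. At some complex inside entries of modulus at most $S^{-11}$, a difference within the triple is at least $e^{L^2/1000}$ times as large as the current $|Q_{au}|$.
3. Let $u'$ be another unused member of $I$, or $u'=j+1$ in the last round. For some $a'$ in the triple, $|Q_{a'u'}|$ is at least half that difference.
4. By Lemma 2.2, move the inside entries into $[\delta,S^{-10}]$, oriented so that $a'$ wins, losing at most $e^4$. Add the three pairs to $\Gamma$, losing $e^{3\beta}$.

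The next round starts from $a',u'$. Each round multiplies the tracked quantity by at least $\exp(L^2/1000-11\beta-5)\ge e^{L^2/2000}$. At the end the quantity is at most $M_j$. This proves (9).

**Step 5: adding a block of classes.** Let $k=\lfloor\sqrt\kappa\rfloor$. Suppose $M_j\ge e^{-2H}$ and $j'=j+k+1<\kappa$. We show that
$$M_{j'}\ge\exp(c_2k\ln\kappa\cdot L^2)\,M_j,\tag{10}$$
where $c_2>0$ is absolute and independent of $c_0$.

Take a configuration attaining $M_j$, with matrix $z$ and winner $a$. Its weight satisfies $\omega\ge M_j/2\ge e^{-3H}$. Put $u=j+1$ and $A=\{j+2,\dots,j'\}$. For $t\in[-1,1]^A$, define an antisymmetric matrix $\Theta(t)$ by
$$\Theta_{ab}=t_b,\qquad\Theta_{bb'}=t_{b'}-t_b,\qquad\Theta_{bv}=1\qquad\big(b,b'\in A,\ v\in[j+1]\setminus\{a\}\big),$$
with all other pairs zero. Let $z(t)=z+\theta\,\Theta(t)$ and $G(t)=Q_{au}(z(t))$. By Lemma 2.2 we can choose $\theta\in[S^{-52},S^{-51}]$ so that $\omega|G(0)|\ge e^{-2}M_j$.

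Give the new classes scale $1$ and no edges. Every $z(t)$ is then a $j'$-configuration of weight $\omega$. We check the two hypotheses of Lemma 3.11, with $\Delta=S^{-40}$.

* If $t\in[0,1]^A$, then $a$ still wins, so $G(t)>0$. Write $G=Q_{a,j'+1}-Q_{u,j'+1}$. Bounding the second term by promoting $u$ gives $G(t)\le Y:=2e^{4\beta}M_{j'}/\omega$.
* If $t_b$ lies at least $\Delta$ below $0$ and all other coordinates, then $b$ wins, because $\theta\Delta\ge2S\delta$. Hence $G=Q_{ab}+Q_{bu}<Q_{bu}$. By (9), $G(t)\le\xi Y$.

Lemma 3.11, applied to $G/Y$, gives
$$e^{-2}M_j\le2e^{4\beta}M_{j'}\Big(e^{-c_1k\ln k\,(0.4L)^2}+e^{0.4Lk}\xi\Big).$$
Since $\beta\le L^2$, $k$ is large, and $k\ln k=o(\kappa^{3/4})$, this implies (10).

**Step 6: conclusion.** Starting from $j_0$, we can apply (10) at least $\kappa/(3k)$ times. By (8), this gives $2\ge\exp(\frac{c_2}3\kappa\ln\kappa\cdot L^2-2H)$. That is false if $c_0<c_2/10$. □

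### 3.6 Completing the Lower Bound

*Proof of Theorem 3.2.* We first bound $D^*$. Since $D^*\ge1$, we may ignore parameter ranges in which both $K$ and $1/\delta$ are bounded in terms of $\varepsilon$.

Suppose $K^{-2+\varepsilon}\le\delta\le1/50$. Apply Lemma 3.7 with $R=50$ and $\kappa=\lceil K^{\varepsilon/4}\rceil$. Its denominator is $O_\varepsilon(\sqrt\delta)$, so Theorem 3.8 gives
$$D^*(K,\delta)=\Omega_\varepsilon(\ln K/\sqrt\delta).\tag{11}$$

Suppose $\delta\le K^{-2-\varepsilon}$. Take $R=e^L=1/(K^2\delta)$, so that $L\ge\frac\varepsilon3\ln(1/\delta)$ and $L\ge\varepsilon\ln K$. The denominator in Lemma 3.7 is $O((\kappa/K)\ln(1/\delta))$. If $\kappa=\lfloor K^{\varepsilon/1000}\rfloor$ is at least $\kappa_0$, use Theorem 3.9. Otherwise $K$ is bounded in terms of $\varepsilon$, and we use $\kappa=3$ and Lemma 3.10. In both cases,
$$D^*(K,\delta)=\Omega_\varepsilon\big(K\ln K\ln(1/\delta)\big).\tag{12}$$

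Now take the training set of Lemma 3.6. If $\delta\ge K^{-2+\varepsilon}$, use $p=1/2$ and (11). If $\delta\le K^{-2-\varepsilon}$, use $p=\delta^{\varepsilon/10}$. For $\delta$ small in terms of $\varepsilon$, we have
$$3\delta/p\le\delta^{1-\varepsilon/5}\le K^{-2-2\varepsilon/5},$$
so (12) applies. Moreover, $\ln\frac{1+p}{2p}=\Omega_\varepsilon(\ln(1/\delta))$, which supplies the additional factor in $\Xi$. The factor $\frac12$ in Lemma 3.6 is harmless, since a fitting ensemble has at least two leaves and $\max\{2,e^y/2\}\ge e^{y/2}$.

For the last assertion, it remains to treat $K^{-3}\le\delta\le K^{-1}$. Use $p=1/2$, $R=50$, and a constant $\kappa$ with $g(\kappa,50)\ge2$. Lemma 3.7 gives
$$D^*(K,6\delta)=\Omega\Big(\frac1{\sqrt\delta+\ln K/K}\Big)=\Omega(\Lambda/\ln^3K),$$
and $\Xi=O(\Lambda\ln K)$ in this range. □

## 4 Discussion

The results identify a reason for using trees that has no binary counterpart. When $K=2$, weak learnability by stumps implies that boosted stumps fit the data. With more classes, every pair can be weakly learnable by stumps while the scores must contain high-order interactions. For any fixed small edge, the necessary and sufficient tree size is $\Theta(\ln K)$, and $\operatorname{poly}(K)\ln n$ rounds suffice.

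They also bear on the choice of loss. The Hamming loss asks for the correct sign of every score, which is more than classification requires. Under the pairwise condition, and outside the window, this costs only a constant factor in the worst-case tree size and in the exponent of the total size. No other loss can improve these orders. The exponential saving in Corollary 3.3 comes from thresholding the pairwise scores before combining them.

There are three limitations. When $\delta=K^{-2+o(1)}$, the bounds on depth and on the size exponent differ by powers of $\ln K$. The lower bounds concern exact fitting of worst-case training sets. Finally, Theorem 3.1 applies to Algorithm 1 and to any learner that finds at least as large an edge; we prove no guarantee for the greedy splitting criterion of [8].

## 5 Conclusion

Pairwise weak learnability suffices for AdaBoost.MH with Hamming trees of size $O(\Lambda)$ to converge in $e^{O(\Xi)}\ln n$ rounds. Away from the transition at $\delta=K^{-2}$, no additive tree ensemble improves the worst-case order of $\Lambda$ or $\Xi$.

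## A The Pseudocode of the Tree Learner

**Algorithm 1: A Hamming tree from pairwise weak learners**

*Once, before boosting:* compute the combinations $f_{ab}$ and the polynomial $\Phi$ from the proof of Theorem 3.1.

*Input:* a weight matrix $\mathbf W$.

1. Choose the heaviest column $l$.
2. Choose the monomial of $\Phi$ with the largest correlation when evaluated at $(f_{lb})_{b\ne l}$.
3. Replace each factor in turn by the classifier in its support that maximizes the correlation.
4. Replace each classifier $\varphi$ in turn by the better of $\mathbb I\{\varphi=1\}$ and $\mathbb I\{\varphi=-1\}$.
5. Place these tests on a path, append a constant cut, and assign weighted majority votes to the leaves.

*Output:* the resulting Hamming tree.

## B Related Works

Mukherjee and Schapire [12] characterize when a fixed class of multi-class base classifiers is boostable. We ask how large the trees built from a pairwise weak class must be to become boostable. Rifkin and Klautau [15] compare multi-class reductions empirically. Daniely, Sabato and Shalev-Shwartz [4] compare their expressive power for linear classifiers, which corresponds to degree one in Definition 3.5.

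The closest upper bounds are those of Klivans and Servedio [9] and Beygelzimer et al. [3]. The latter transform linear argmax separability into one-against-all separability, with exponents of the same form as $\Xi$. Lemma 3.4 follows their approach, which goes back to [2, 13].

The closest lower bound is Sherstov's $\Omega(\log J)$ bound on the threshold degree of the intersection of two $J$-bit majorities [18]. Lemma 3.11 belongs to this line of work, and its use of products of signed measures is related to the dual constructions in [19]. Passing from degree to size by random restrictions is a standard method [10]. The parts specific to argmax rules are the chaining argument of Lemma 3.7, Theorem 3.8, Lemma 3.10, and the reduction in the proof of Theorem 3.9.
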